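# A SHORT CONVERGENCE PROOF FOR A HALPERN-TYPE METHOD FOR SPLIT GENERAL SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worapun and Kangtunyakarn stated a strong convergence theorem for a Halpern-type method that couples a split general system of variational inequalities with two nonexpansive mappings. Their statement is false as printed: it needs a condition on the relaxation parameters $c_n$, and its last assertion needs the split system to be solvable. We give a short, self-contained proof of the corrected theorem. Under the printed hypotheses, the method converges strongly to the asserted limit whenever the anchor weights satisfy $\alpha_n=o(c_n(1-c_n))$. For arbitrary $c_n\in[0,1]$, it does so if and only if one fixed point residual tends to zero. The proof averages a single inequality with a Banach limit built from the weights $\alpha_n$. It uses no asymptotic regularity, demiclosedness principle or Opial condition.

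**Keywords.** Averaged mappings; Banach limits; Halpern iteration; Split variational inequalities; Strong convergence.

## 1. Introduction

Many constrained problems in Hilbert spaces can be solved by iterating projections and other nonexpansive mappings. The basic example is the variational inequality of Lions and Stampacchia [10]. Given a nonempty closed convex set $C$ and an operator $A$, it asks for a point of
$$VI(C,A)=\{x\in C:\langle Ax,z-x\rangle\ge0\text{ for all }z\in C\}.$$

Split problems involve two such sets $C\subset H_1$ and $Q\subset H_2$, linked by a bounded linear operator $D:H_1\to H_2$. Censor and Elfving [6] studied the split feasibility problem, whose solution set is $\Gamma=C\cap D^{-1}(Q)$. Censor, Gibali and Reich [7] imposed a variational inequality on each side.

Ceng, Wang and Yao [5] considered the pairs $(x,y)\in C\times C$ such that
$$\begin{cases}\langle\lambda Ay+x-y,\,z-x\rangle\ge0&\text{for all }z\in C,\\ \langle\mu Bx+y-x,\,z-y\rangle\ge0&\text{for all }z\in C.\end{cases}\tag{1.1}$$
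In the split general system of Siriyan and Kangtunyakarn [13], the pair $(Dx,Dy)$ must also solve (1.1) with $(Q,\bar A,\bar B,\alpha,\gamma)$ in place of $(C,A,B,\lambda,\mu)$. We write $\Omega$ for the solution set of this split system.

Worapun and Kangtunyakarn [18] encode the system by a mapping $G$, recalled in Section 2. For nonexpansive $T,S:C\to C$, they study the iteration
$$\begin{cases}y_n=Gx_n,\\ x_{n+1}=\alpha_nu+\beta_nT\big(c_ny_n+(1-c_n)Sy_n\big).\end{cases}\tag{1.2}$$
Their Theorem 3.1 asserts that $\{x_n\}$ converges strongly to the common fixed point of $G,T,S$ nearest to $u$, and that this point yields an element of $\Omega$.

**Remark 1.1.** *That statement needs two corrections. First, it allows any $\{c_n\}\subset[0,1]$, although $S$ disappears from (1.2) when $c_n\equiv1$. The argument in [18] tacitly uses control of $|c_{n+1}-c_n|$ to reach its equation (3.2), and $\liminf c_n(1-c_n)>0$ to reach its equation (3.5). Second, it does not assume $\Omega\ne\emptyset$, although this is a hypothesis of the lemma on which its proof rests. Section 5 gives a counterexample for each omission.*

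The proof in [18] follows the usual plan for Halpern's iteration [9, 17]. One proves $\|x_{n+1}-x_n\|\to0$, deduces that each residual vanishes, locates the weak cluster points, and returns to a recursion for the distance to the limit. It can be shortened by quoting the theorem of Aoyama, Kimura, Takahashi and Toyoda [1] on sequences of nonexpansive mappings, if $\{c_n\}$ has bounded variation and a limit in $(0,1)$. The convergence analysis is then contained in the quoted theorem.

The closest scheme known to us is the alternating Halpern–Mann iteration of Dinis and Pinto [8], which corresponds to $G=I$ on $C$ and $\beta_n=1-\alpha_n$. Their theorem holds in CAT(0) spaces under those same conditions on $c_n$, and its proof also starts with asymptotic regularity. Sulaver [14] avoids variation conditions for a related scheme by a two-case subsequence argument. There every nonexpansive mapping is averaged with the identity, which is not true of $T$ in (1.2).

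In this paper we prove convergence in two steps. We average one inequality for the distance to the proposed limit, and then observe that the mean of the iterates is a common fixed point. We never compare two successive steps, so no bound on the variation of $c_n$ is needed. The result includes every instance in which the conclusion of [18, Theorem 3.1] is true.

The ingredients have classical sources. The argument that an invariant mean of an orbit is a fixed point comes from Takahashi's nonlinear ergodic theorem [15]. Shioji and Takahashi [12] applied Banach limits to Halpern's iteration, using $\|x_{n+1}-x_n\|\to0$ to pass from Banach limits to an upper limit. Our simplification is to build the Banach limit from the recursion itself, which makes that passage unnecessary.

## 2. Preliminaries

All Hilbert spaces are real, and $F(U)$ denotes the fixed point set of $U$. We use the identity
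$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.1}$$
the Riesz representation theorem, and three textbook facts (see [2, 16]).

- The metric projection onto a nonempty closed convex set $C$ is characterized by $P_Cx\in C$ and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$. Consequently, $\|P_Cx-P_Cy\|^2\le\langle P_Cx-P_Cy,x-y\rangle$.
- The fixed point set of a nonexpansive (that is, $1$-Lipschitz) self-mapping of $C$ is closed and convex.
- Banach limits exist. A *Banach limit* is a linear functional $\Lambda$ on the bounded real sequences with $\Lambda(t_n)\le\limsup t_n$ and $\Lambda(t_{n+1})=\Lambda(t_n)$. It preserves order and extends the ordinary limit.

An operator $V$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if $\langle Vx-Vy,x-y\rangle\ge\nu\|Vx-Vy\|^2$ for all $x,y$ in its domain. A mapping $U$ is *averaged* if there is $\kappa>0$ such that, for all $x,y$ in its domain,
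$$\|Ux-Uy\|^2+\kappa\|(x-y)-(Ux-Uy)\|^2\le\|x-y\|^2.\tag{2.2}$$

**Standing assumptions.** As in [18], the sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex. The operator $D:H_1\to H_2$ is bounded and linear, and $L=\|D\|^2$ is the spectral radius of $D^*D$. The operators $A,B$ in $H_1$ and $\bar A,\bar B$ in $H_2$ are inverse strongly monotone with constants $a,b,\bar a,\bar b$, and
$$\lambda,\mu\in(0,2\min\{a,b\}),\qquad\alpha,\gamma\in(0,2\min\{\bar a,\bar b\}),\qquad\eta\in(0,1/L).$$
Put
$$\begin{aligned}R&=P_C(I-\mu B),&G_C&=P_C(I-\lambda A)R,\\ \bar R&=P_Q(I-\gamma\bar B),&G_Q&=P_Q(I-\alpha\bar A)\bar R,\\ E&=D^*(I-G_Q)D,&G&=G_C(I-\eta E).\end{aligned}$$

In [18] the four operators are given on $C$ and $Q$, but (1.2) may evaluate $B$ and $\bar B$ outside these sets. We therefore take $B$ and $\bar B$ to be inverse strongly monotone on the whole spaces. The proofs are unchanged on any smaller domains, containing $C$ and $Q$, for which $G$ is defined on $C$ and at the iterates.

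The first lemma is the standard calculus of averaged mappings [3, 4].

**Lemma 2.1.** *The mappings $P_C$, $P_Q$, $I-\lambda A$, $I-\mu B$, $I-\alpha\bar A$, $I-\gamma\bar B$, $I-\eta E$ and their compositions are averaged. In particular, $G$ is averaged.*

*Proof.* Expanding squares shows that a projection satisfies (2.2) with $\kappa=1$. It also shows that $I-\tau V$ satisfies (2.2) with $\kappa=2\nu/\tau-1$ if $V$ is $\nu$-inverse strongly monotone and $0<\tau<2\nu$. If two mappings have constants $\kappa_1,\kappa_2$, add their inequalities and use $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. This gives the constant $\frac12\min\{\kappa_1,\kappa_2\}$ for their composition.

Only $I-\eta E$ remains. Put $w=(I-G_Q)Dx-(I-G_Q)Dy$. Since $G_Q$ is nonexpansive, $\|D(x-y)-w\|\le\|D(x-y)\|$, that is,
$$\|w\|^2\le2\langle Ex-Ey,x-y\rangle.\tag{2.3}$$
Also $\|Ex-Ey\|^2\le L\|w\|^2$. Thus $E$ is $\frac1{2L}$-inverse strongly monotone (or zero, if $D=0$), and $I-\eta E$ is averaged. □

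The second lemma is due to Siriyan and Kangtunyakarn [13]. We include a short proof. It is needed only to interpret the limit.

**Lemma 2.2.** *If $\Omega\ne\emptyset$, then $\Omega=\{(x,Rx):x\in F(G)\}$.*

*Proof.* By the characterization of projections,
$$(x,y)\in\Omega\iff G_Cx=x,\quad y=Rx,\quad G_QDx=Dx,\quad Dy=\bar RDx.\tag{2.4}$$
This gives the inclusion "$\subset$". For the converse, we use a consequence of (2.2): if a composition of averaged mappings fixes two points, then no factor can decrease their distance, so each factor in turn preserves their difference.

Let $(x^*,y^*)\in\Omega$ and $x\in F(G)$. Applying this observation to $G$ gives $Ex=Ex^*=0$. Hence $G_Cx=x$, and $G_QDx=Dx$ by (2.3). Applying it to $G_C$ and $G_Q$ gives
$$Rx-y^*=x-x^*,\qquad\bar RDx-Dy^*=Dx-Dx^*.$$
Therefore $DRx=\bar RDx$, and $(x,Rx)\in\Omega$ by (2.4). □

The last lemma replaces the upper limit in the familiar recursion lemma [19] by a Banach limit. The shift invariance in its proof is an instance of Lorentz's strong regularity of summation methods [11].

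**Lemma 2.3.** *Let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. For bounded real sequences $s,t$, write $s\prec t$ if there is a summable sequence $e_n\ge0$ such that*
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n+e_n\quad\text{for all large }n.$$
*Then for each bounded $s$ there is a Banach limit $\Lambda$ such that $\limsup s_n\le\Lambda(t_n)$ for every $t$ with $s\prec t$.*

*Proof.* First,
$$g\prec t\ \Longrightarrow\ \limsup g_n\le\limsup t_n.\tag{2.5}$$
Indeed, if $\tau>\limsup t_n$ and $m$ is large, induction gives
$$g_{n+1}-\tau\le(g_m-\tau)\prod_{k=m}^n(1-\alpha_k)+\sum_{k=m}^ne_k\qquad(n\ge m).$$
The product tends to $0$ as $n\to\infty$, and letting $m\to\infty$ proves (2.5).

Define the running means of $t$ by $\hat t_1=0$ and $\hat t_{n+1}=(1-\alpha_n)\hat t_n+\alpha_nt_n$. Choose a subsequence with $s_{n_j}\to\limsup s_n$ and any Banach limit $\Lambda_0$, acting on the index $j$. Set
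$$\Lambda(t_n)=\Lambda_0(\hat t_{n_j}).$$
This functional is linear, and $\Lambda(t_n)\le\limsup t_n$ because $\hat t\prec t$. If $g\prec t$, then $g-\hat t\prec0$, so (2.5) yields
$$\Lambda_0(g_{n_j})\le\Lambda(t_n).\tag{2.6}$$
Taking $g=s$ gives the required inequality.

For shift invariance, let $h$ be bounded and take $g_n=\alpha_nh_n$. Then $g_n\to0$ and
$$g_{n+1}=(1-\alpha_n)g_n+\alpha_n(h_{n+1}-h_n+g_n)+(\alpha_{n+1}-\alpha_n)h_{n+1}.$$
The last term is absolutely summable, so (2.6) gives $0\le\Lambda(h_{n+1}-h_n)$. Replacing $h$ by $-h$ gives equality. □

## 3. The Convergence Theorem

Conditions (i)–(iv) below are those of [18, Theorem 3.1].

**Theorem 3.1.** *Under the standing assumptions, let $T,S:C\to C$ be nonexpansive, and suppose that $\mathfrak I=F(G)\cap F(T)\cap F(S)\ne\emptyset$. Let $u,x_1\in C$, and generate $\{x_n\}$ and $\{y_n\}$ by (1.2), where $\{\alpha_n\},\{\beta_n\},\{c_n\}\subset[0,1]$ and*

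(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(iii) *$\sum(1-\alpha_n-\beta_n)<\infty$;*

(iv) *$\alpha_n+\beta_n\le1$ for all $n$.*

*Put $x_0=P_{\mathfrak I}u$ and $y_0=P_C(I-\mu B)x_0$. Then the following hold.*

(a) *If $\alpha_n=o(c_n(1-c_n))$, in particular if $\liminf c_n(1-c_n)>0$, then $x_n\to x_0$ strongly.*

(b) *For arbitrary $\{c_n\}$, we have $x_n\to x_0$ strongly if and only if $\|y_n-Sy_n\|\to0$.*

(c) *If $\Omega\ne\emptyset$, then $(x_0,y_0)\in\Omega$ and $Dy_0=P_Q(I-\gamma\bar B)Dx_0$.*

*Proof.* By Lemma 2.1, $G$ is nonexpansive with values in $C$. So $\mathfrak I$ is closed and convex, and $x_0$ is well defined. Part (c) follows from Lemma 2.2 and (2.4). The "only if" in (b) follows from the continuity of $G$ and $S$.

It remains to prove $x_n\to x_0$ when either $\alpha_n=o(c_n(1-c_n))$ or $\|y_n-Sy_n\|\to0$. Write
$$M_n=c_ny_n+(1-c_n)Sy_n,\qquad v_n=TM_n,$$
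$$s_n=\|x_n-x_0\|^2,\qquad\rho_n=\|x_n-y_n\|^2+\|y_n-Sy_n\|^2.$$

**Step 1.** We find a Banach limit $\Lambda$ such that
$$\Lambda(\rho_n)=0\quad\text{and}\quad\limsup s_n\le\|u-x_0\|^2-\Lambda(\|u-v_n\|^2).\tag{3.1}$$

Let $\kappa$ be a constant for $G$ in (2.2), and put $r_n=\kappa\|x_n-y_n\|^2+c_n(1-c_n)\|y_n-Sy_n\|^2$. By (2.1) and (2.2),
$$\|v_n-x_0\|^2\le\|M_n-x_0\|^2\le\|y_n-x_0\|^2-c_n(1-c_n)\|y_n-Sy_n\|^2\le s_n-r_n.$$
By (iv), $x_{n+1}$ is a convex combination of $u$, $v_n$ and $0$. Hence $s_{n+1}\le\max\{\|u-x_0\|^2,s_n,\|x_0\|^2\}$, and all the sequences above are bounded.

The point $x_{n+1}$ differs from $\alpha_nu+(1-\alpha_n)v_n$ by $(1-\alpha_n-\beta_n)v_n$, whose norms are summable by (iii). Thus $\|x_{n+1}-v_n\|\to0$, and (2.1) gives, with summable $e_n\ge0$,
$$s_{n+1}\le(1-\alpha_n)(s_n-r_n)+\alpha_n\big(\|u-x_0\|^2-(1-\alpha_n)\|u-v_n\|^2\big)+e_n.\tag{3.2}$$

Set $\delta_n=0$ in case (a) and $\delta_n=\|y_n-Sy_n\|^2$ in case (b). In both cases $\delta_n\to0$, and for each $K>0$ we have $(1-\alpha_n)r_n\ge K\alpha_n(\rho_n-\delta_n)$ for all large $n$. So (3.2) implies $s\prec t$, where
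$$t_n=\|u-x_0\|^2-(1-\alpha_n)\|u-v_n\|^2-K(\rho_n-\delta_n).$$
Lemma 2.3 supplies a Banach limit $\Lambda$, independent of $K$, with
$$\limsup s_n+K\Lambda(\rho_n)\le\|u-x_0\|^2-\Lambda(\|u-v_n\|^2).$$
Since $\rho_n\ge0$ and $K$ is arbitrary, (3.1) follows.

**Step 2.** We show that the mean of the iterates lies in $\mathfrak I$, and conclude.

By the Riesz theorem, there is $q\in H_1$ with $\langle q,z\rangle=\Lambda(\langle y_n,z\rangle)$ for all $z\in H_1$. Put $\varphi(z)=\Lambda(\|y_n-z\|^2)$. Expanding the square gives
$$\varphi(z)=\varphi(q)+\|z-q\|^2.\tag{3.3}$$

The expression $\Lambda(\|w_n\|^2)^{1/2}$ is a seminorm on bounded sequences in $H_1$, since it comes from a positive semidefinite bilinear form. As $\Lambda(\rho_n)=0$, the function $\varphi$ is unchanged if $y_n$ is replaced by $x_n$, $Sy_n$ or $M_n$. By shift invariance and $\|x_{n+1}-v_n\|\to0$, the same holds for $v_n$.

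Suppose that a nonexpansive mapping $U$ is defined at $q$, and that $\{w_n\}$ and $\{Uw_n\}$ are both among these five sequences. Then
$$\varphi(Uq)=\Lambda(\|Uw_n-Uq\|^2)\le\Lambda(\|w_n-q\|^2)=\varphi(q),$$
so $Uq=q$ by (3.3). Apply this first to $P_C:y_n\mapsto y_n$, which gives $q\in C$. Then apply it to
$$G:x_n\mapsto y_n,\qquad S:y_n\mapsto Sy_n,\qquad T:M_n\mapsto v_n.$$
We obtain $q\in\mathfrak I$. Since $x_0$ is the point of $\mathfrak I$ nearest to $u$, (3.1) and (3.3) give
$$\limsup\|x_n-x_0\|^2\le\|u-x_0\|^2-\varphi(u)\le\|u-x_0\|^2-\|u-q\|^2\le0.\qquad\square$$

**Remark 3.2.** *The condition in (a) is weaker than those used tacitly in [18]. For example, when $\alpha_n=1/(n+1)$, it allows $c_n$ to alternate between $(n+1)^{-1/2}$ and $1-(n+1)^{-1/2}$. If $S=I$, then (b) gives convergence for every $\{c_n\}$.*

## 4. Applications

We recover the three applications in [18], with the corrected condition on $c_n$. Throughout this section, $T,S:C\to C$ are nonexpansive, $F=F(T)\cap F(S)$ and $\eta\in(0,1/L)$. We assume (i)–(iv) and $\alpha_n=o(c_n(1-c_n))$.

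### 4.1. Split feasibility problem

**Theorem 4.1.** *If $\Gamma\cap F\ne\emptyset$, then (1.2) with $G=P_C(I-\eta D^*(I-P_Q)D)$ converges strongly to $P_{\Gamma\cap F}u$.*

*Proof.* Take $A,B,\bar A,\bar B$ to be zero. By (2.4), $\Omega=\{(x,x):x\in\Gamma\}$, so $F(G)=\Gamma$ by Lemma 2.2. Apply Theorem 3.1(a). □

### 4.2. Split variational inequality problem

For $B,\bar B,\mu,\gamma$ as in Section 2, let $\Phi=\{x\in VI(C,B):Dx\in VI(Q,\bar B)\}$.

**Theorem 4.2.** *If $\Phi\cap F\ne\emptyset$, then (1.2) with $G_C=P_C(I-\mu B)$ and $G_Q=P_Q(I-\gamma\bar B)$ converges strongly to $P_{\Phi\cap F}u$.*

*Proof.* Take $A$ and $\bar A$ to be zero. Then $\Omega=\{(x,x):x\in\Phi\}$, and we conclude as before. □

### 4.3. Constrained minimization problem

The convex function $f(x)=\frac12\|Dx-P_QDx\|^2$ has gradient $\nabla f=D^*(I-P_Q)D$; see [4]. Let $\Gamma_f$ be its set of minimizers over $C$.

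**Theorem 4.3.** *If $\Gamma_f\cap F\ne\emptyset$, then (1.2) with $G=P_C(I-\eta\nabla f)$ converges strongly to $P_{\Gamma_f\cap F}u$.*

*Proof.* This is the mapping $G$ of Theorem 4.1, and $F(G)=VI(C,\nabla f)=\Gamma_f$. Apply Theorem 3.1(a), which does not require $\Omega\ne\emptyset$. □

## 5. Numerical Results

Two exactly computable examples justify Remark 1.1. In both,
$$H_1=H_2=C=Q=\mathbb R,\qquad D=T=I,\qquad\lambda=\mu=\alpha=\gamma=1,\qquad\eta=\tfrac12,$$
and all four operators are $1$-inverse strongly monotone.

**Example 5.1.** Let $A,B,\bar A,\bar B$ and $S$ be zero, and let $u=1$. Then $G=I$ and $\mathfrak I=\{0\}$. Fix $k\ge0$ and take
$$\alpha_n=\frac1{n+k+1},\qquad\beta_n=1-\alpha_n,\qquad c_n=\frac n{n+k},\qquad x_1=\frac1{k+1}.$$
All printed hypotheses of [18, Theorem 3.1] hold. The iteration reads
$$x_{n+1}=\frac{1+nx_n}{n+k+1},$$
so $x_n=1/(k+1)$ for every $n$, whereas $x_0=0$. Moreover, $c_n(1-c_n)/\alpha_n\to k$. Hence the condition in Theorem 3.1(a) cannot be weakened to "$\alpha_n\le\varepsilon c_n(1-c_n)$ for large $n$" with any fixed $\varepsilon>0$.

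**Example 5.2.** Let $S=I$, $B=\bar B=0$, $Ax=x$ and $\bar Ax=x-1$. Then $G_C\equiv0$, $G_Q\equiv1$ and $G\equiv0$, so $\mathfrak I=\{0\}$. By (2.4), a pair $(x,y)\in\Omega$ would have both $x=0$ and $x=1$. Thus $\mathfrak I\ne\emptyset$ does not imply $\Omega\ne\emptyset$, and the hypothesis of Theorem 3.1(c) cannot be dropped.

## 6. Conclusion

Under the hypotheses of [18] and the additional condition $\alpha_n=o(c_n(1-c_n))$, strong convergence of (1.2) follows from the single inequality (3.2) and the fixed point property of a mean. The same argument shows that, for arbitrary $c_n$, the condition $\|y_n-Sy_n\|\to0$ is necessary and sufficient for convergence to $P_{\mathfrak I}u$. The split system enters the convergence proof only through the fact that $G$ is averaged, and the limit yields a solution of that system whenever one exists.
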